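\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,geometry,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Spec}{\operatorname{Spec}}

\title{Rigid Fast Matrix Multiplication\\ with Prescribed Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Some fast matrix multiplication algorithms have irrational coefficients that no De Groote transformation removes. One may still hope to remove them by deforming the algorithm. We show that this can be impossible, even at exponents arbitrarily close to $\omega$. For every number field $K$ and every $\varepsilon>0$ we construct, for some large $n$, an $n\times n$ algorithm over $K$ with at most $n^{\omega+\varepsilon}$ multiplications that is \emph{rigid}: its only deformations, even to first order, are De Groote transformations. The coefficients of every equivalent algorithm generate a field containing $K$.

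More generally, the spectrum of every finitely generated $\Z[1/2]$-algebra is isomorphic to an open and closed part of the space of algorithms modulo the De Groote group, for some large $n$ and $O(n^{\log_2 7})$ multiplications. It follows that Hensel lifting at an odd prime can fail at any prescribed step, and that it is undecidable whether an algorithm can be deformed to one over $\Z[1/2]$. The constants are very large, and we do not claim that our algorithms have minimal length.
\end{abstract}

\section{Introduction}
\subsection{Background}
Since Strassen~\cite{Str} multiplied $2\times2$ matrices with seven products, fast algorithms have been sought as solutions of the Brent equations~\cite{Brent}. Some of the solutions found by computer have irrational coefficients. Smirnov's $\langle4,4,9,104\rangle$ algorithm involves $\sqrt{161}$, and the title of his report asks whether it is irreducibly irrational~\cite{Smi}. The $\langle4,4,4,48\rangle$ algorithms of Kaporin~\cite{Kap} and of AlphaEvolve~\cite{AE} are complex.

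Dumas, Pernet, and Sedoglavic~\cite{DPS} made the AlphaEvolve algorithm rational by a De Groote transformation. Moran, Schwartz, and Yuan~\cite{MSY} developed a general test for the existence of such a transformation. They proved that Smirnov's algorithm cannot be made rational in this way, that Kaporin's cannot be made real, and that several others cannot be made integral. An earlier obstruction to discrete coefficients is due to Berger et al.~\cite{Ber}.

Each of these negative results concerns a single orbit, and an algorithm can often be moved out of its orbit without adding a multiplication. Strassen's algorithm cannot~\cite{dG}, but there are continuous families of inequivalent $\langle3,3,3,23\rangle$ algorithms~\cite{JM,HKS}, and Li, Wang, and Hu~\cite{LWH} found such a family through the algorithm of~\cite{DPS}. Li, Bao, and Zhang~\cite{LBZ} computed the Jacobian of the Brent equations at more than $30{,}000$ algorithms for $n=3,4$. Every kernel dimension they report exceeds the dimension of the De Groote group. Recursion creates further freedom, since each recursive call can be transformed separately.

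This raises a question. Can a large fast algorithm be rigid, and if so, which coefficients can it be forced to have?

\subsection{Our Contribution}
We show that rigid algorithms exist at exponents arbitrarily close to $\omega$, and that every number field is the field of definition of such an algorithm (Corollary~\ref{cor:field}). We know of no earlier infinite family of rigid fast algorithms, even over $\Q$. The result does not depend on the value of $\omega$, for which the bound $9/4$ was recently announced~\cite{OAI}.

This is a special case of Theorem~\ref{thm:main}. Start from any fast square algorithm over $\Z[1/\Delta]$, with $\Delta$ even, and any system of polynomial equations over that ring. At a constant factor above the cost of the recursive algorithm, we obtain a union of connected components of the Brent solution set whose quotient by the De Groote group is exactly the solution set of the system. The identification preserves multiplicities and holds modulo every prime not dividing $\Delta$.

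This is a universality theorem in the sense of Mn\"ev~\cite{Mnev} and Vakil~\cite{Vak}. The closest results for tensors are those of Shitov~\cite{Shi} and of Schaefer and \v{S}tefankovi\v{c}~\cite{SS}, who encode a polynomial system in the decompositions of a tensor built for the purpose. Here the tensor is matrix multiplication, and we must control every term of the decomposition. We borrow two familiar devices: computing products through a group algebra, as in Cohn and Umans~\cite{CU}, and creating unwanted products that later cancel, as in Pan's trilinear aggregation~\cite{Pan}. We use the cancellations to tie the terms to one another.

\section{Preliminary}
\subsection{Notations}
Throughout, $\Lambda=\Z[1/\Delta]$ with $\Delta$ even, and $[m]=\{1,\dots,m\}$. The three \emph{factors} $A,B,C$ are copies of the space of $n\times n$ matrices, each with the \emph{basis matrices} $E_{ij}$. We put $e=E_{11}$. For a basis matrix $x$, we write $v(x)$ for the coordinate of $v$ at $x$, and set $v(-x)=-v(x)$. Coordinates $T(x,y,z)$ of a tensor are written in the same way. The word \emph{scheme} is used only in the sense of algebraic geometry.

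\subsection{The Matrix Multiplication Tensor and the Brent Equations}
An $\langle n,n,n,r\rangle$-algorithm over a commutative ring is a list of $r$ triples of matrices such that
\[
\sum_{j=1}^r a_j\otimes b_j\otimes c_j=\M:=\sum_{i,j,k}E_{ij}\otimes E_{jk}\otimes E_{ki}.
\]
These are the Brent equations. They define an affine scheme $\Br_{n,r}$ over $\Lambda$. One complex algorithm can be \emph{deformed} to another if they lie in the same connected component of $\Br_{n,r}(\C)$.

We use two standard facts~\cite{BCS}: every algorithm has $r\ge 2n^2-1$, and the exponent $\omega$ is the same over $\Q$ as over $\C$. Two basis matrices from different factors \emph{match} if they occur together in a term of $\M$.

\subsection{De Groote Action}
Invertible matrices $X,Y,Z$ act on algorithms by
\[
(a_j,b_j,c_j)\mapsto(Xa_jY^{-1},\,Yb_jZ^{-1},\,Zc_jX^{-1}).
\]
Each triple may also be \emph{rescaled} by three scalars with product $1$. Let $G$ be the product of these groups, divided by the central torus in which scalar $X,Y,Z$ are undone by rescalings. It is smooth over $\Lambda$, with connected fibres of dimension $3n^2+2r-3$. Over a local ring, each element of $G$ is represented by matrices and rescalings.

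A complex algorithm is \emph{rigid} if its connected component is its $G(\C)$-orbit and the kernel of the Jacobian is the tangent space of this orbit. Reordering the terms, rotating the factors and transposing map components to components and do not change the set of coefficients, so we ignore them.

For a triple $\phi=(\phi_A,\phi_B,\phi_C)$ of endomorphisms of the factors, put
\[
\phi\M=(\phi_A\otimes1\otimes1+1\otimes\phi_B\otimes1+1\otimes1\otimes\phi_C)\M .
\]
This tensor vanishes at every triple of basis matrices that contains no matching pair.

\begin{lemma}\label{lem:marked}
Work over a field. Mark some non-matching pairs of basis matrices from different factors, each basis matrix being in fewer than $n/4$ marked pairs. Suppose that $\phi\M$ vanishes at every triple containing no marked pair. Then $\phi\M=0$, and there are matrices $X,Y,Z$ with
\[
\phi_A(a)=Xa-aY,\qquad\phi_B(b)=Yb-bZ,\qquad\phi_C(c)=Zc-cX.
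\]
\end{lemma}
\begin{proof}
By cyclic symmetry it suffices to consider the coordinate at $(E_{i'j'},E_{jk},E_{ki})$, which is
\[
\phi_A(E_{ij})(E_{i'j'})+\delta_{ii'}\,\phi_B(E_{j'k})(E_{jk})+\delta_{jj'}\,\phi_C(E_{ki'})(E_{ki}).
\]
If $i'\ne i$ and $j'\ne j$, it does not depend on $k$, and for some $k$ the triple has no marked pair. If $i'=i$ and $j'=j$, the triple never has a marked pair.

If $i'\ne i$ and $j'=j$, then for fixed $i,i'$ the coordinate has the form $f(j)+f'(k)$. It vanishes unless $(E_{i'j},E_{ki})$ is marked. Given $(j,k)$, choose $k_1$ and then $j_1$ so that $(j,k_1)$, $(j_1,k)$ and $(j_1,k_1)$ give unmarked pairs. Then $f(j)+f'(k)=0$. The remaining case is symmetric, so $\phi\M=0$.

The resulting equations with $(i',j')\neq(i,j)$ say that the off-diagonal entries of $\phi$ have the stated form. The diagonal entries satisfy $f_{ij}+f'_{jk}+f''_{ki}=0$, which forces $f_{ij}=x_i-y_j$, $f'_{jk}=y_j-z_k$ and $f''_{ki}=z_k-x_i$.
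\end{proof}

\section{Results}
Our main result is the following. We construct the algorithm in \ref{sec:gadget} and \ref{sec:alg}, determine its first-order deformations in \ref{sec:first}, and pass to the global statement in \ref{sec:global}.

\begin{theorem}\label{thm:main}
Let $\Lambda=\Z[1/\Delta]$ with $\Delta$ even, and fix an $\langle n_0,n_0,n_0,r_0\rangle$-algorithm over $\Lambda$ with $r_0<n_0^3$. There are constants $q$ and $c_0$ with the following property. Let $R$ be a finitely generated commutative $\Lambda$-algebra, let $\X=\Spec R$, and let $k$ be large enough in terms of $R$. Then there is an $\langle n,n,n,r\rangle$-algorithm $D$ over $R$, with
\[
n=q\,n_0^k,\qquad r\le c_0\,r_0^k,
\]
such that the map
\[
G\times\X\to\Br_{n,r},\qquad(g,\xi)\mapsto g\cdot D(\xi),
\]
is an isomorphism onto an open and closed subscheme.
\end{theorem}

The terms of $D$ come in groups of constant size, called gadgets. Each gadget has three \emph{registers}, which hold data of the recursive algorithm, and many \emph{addresses}, which are basis matrices. When two gadgets share a pair of addresses, one Brent equation compares them. Such comparisons force the registers to keep satisfying all their linear relations, so that they can move only by a common linear map. The addresses are in turn tied to the registers.

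From now on, constants in $O(\cdot)$ depend only on the fixed algorithm, provided that $k$ is large in terms of $R$.

\subsection{Gadgets}\label{sec:gadget}
Let $H=\F_2^h$ and $d=|H|$. Given matrices $a_\alpha,b_\beta,c_\gamma$ indexed by $H$ and a \emph{weight} $w=\pm1$, a \emph{gadget} consists of the $d$ terms on the left of the identity
\begin{equation}\label{eq:gadget}
\sum_{\chi}\Big(\frac wd\sum_\alpha\chi(\alpha)a_\alpha\Big)\otimes\Big(\sum_\beta\chi(\beta)b_\beta\Big)\otimes\Big(\sum_\gamma\chi(\gamma)c_\gamma\Big)
=w\sum_{\alpha+\beta+\gamma=0}a_\alpha\otimes b_\beta\otimes c_\gamma .
\end{equation}
Here $\chi$ runs over the characters $H\to\{\pm1\}$. We call the $3d$ positions $A_\alpha,B_\beta,C_\gamma$ \emph{lines}, and the triples with $\alpha+\beta+\gamma=0$ \emph{cells}. Two lines from different factors lie in exactly one cell. Each line will play the same role in all gadgets.

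\paragraph{Patterns and roles.}
Gadgets will be arranged in copies of the box $Q=\Z/4\times[m]^6$, with $m$ even. Its axes are numbered $0,\dots,6$, and $t\in Q$ has weight $w(t)=(-1)^{t_0+\dots+t_6}$. A \emph{pattern} is one of the following partitions of a single axis:
\begin{itemize}
\item any partition of axis $0$;
\item on an axis $\ge1$, either $\{1,2\}\{3,4\}\cdots\{m-1,m\}$ or $\{1\}\{2,3\}\cdots\{m-2,m-1\}\{m\}$.
\end{itemize}
A pattern also partitions $Q$, the other coordinates being held fixed. The \emph{matchings} are the patterns on axes $\ge1$ together with $\{0,1\}\{2,3\}$ and $\{1,2\}\{3,0\}$. The \emph{trivial} pattern divides axis $0$ into singletons. On axis $0$ we also name
\[
\pi_{\rm eq}=\{0,1\}\{2,3\},\qquad\pi_{\rm add}=\{0,1,2,3\},\qquad\pi_{\rm pin}=\{0,1,2\}\{3\}.
\]

A \emph{role} is a triple $(\sigma,S,\pi)$. Here $\sigma\in\{0,\dots,15\}$ is the number of a \emph{chart}, to be defined later, $\pi$ is a pattern, and $S\subset[6]$ is a set of two axes other than the axis of $\pi$. Charts $1$--$5$ belong to $A$, charts $6$--$10$ to $B$, and charts $11$--$15$ to $C$. The number of roles is an absolute constant.

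Fix linearly independent $\eta_A,\eta_B,\eta_C\in H$. The lines $A_0,B_0,C_0$ are the \emph{registers}, and $A_{\eta_A},B_{\eta_B},C_{\eta_C}$ are the \emph{hubs}. The other six lines with index $\eta_A$, $\eta_B$ or $\eta_C$ are \emph{zero lines}. Each remaining line is labelled either as a zero line or with a role. In the second case it is an \emph{address line}. Put $q=2\lceil\sqrt d\,\rceil$.

\begin{lemma}\label{lem:label}
For some $h$ there is a labelling with the following property. Take at most $20$ requirements of the form ``the line with index $\beta+s$ in a given factor has a given label'', with distinct pairs (factor, $s$). Then more than $8q+400$ values of $\beta\in H$ satisfy all of them.
\end{lemma}
\begin{proof}
Label all lines independently and uniformly. The shifts $s$ generate a subgroup of order at most $2^{20}$. Taking one $\beta$ from each coset gives at least $d/2^{20}$ independent trials, whose success probability is at least a positive absolute constant. By Chernoff's bound, $\Omega(d)$ of them succeed except with probability $\exp(-\Omega(d))$. There are only $d^{O(1)}$ lists of requirements, so for large $d$ one labelling works for all of them. Resetting the twelve prescribed lines spoils $O(1)$ values of $\beta$, and $q=O(\sqrt d)$.
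\end{proof}

Fix this $h$ and this labelling. A \emph{$(\sigma,\pi)$-pair} is a pair of lines from different factors with roles $(\sigma,S,\pi)$ and $(\sigma,S',\pi)$, where $S\cap S'=\emptyset$. A line is \emph{compatible} with $(\sigma,\pi)$ if it is a hub, or if its role is $(\sigma,S,\pi')$ where $\pi$ refines $\pi'$ or the axis of $\pi$ lies in $S$. We distinguish four kinds of cells.
\begin{itemize}
\item The \emph{product cell} is $(0,0,0)$.
\item A \emph{wire} of type $(\sigma,\pi)$, where $\pi$ is a matching, consists of a $(\sigma,\pi)$-pair and a compatible line.
\item A \emph{junction} of type $(\sigma,\pi)$ consists of a $(\sigma,\pi)$-pair and a register. The allowed types are $(0,\pi_{\rm add})$, $(0,\pi_{\rm pin})$, and $(\sigma,\pi_{\rm eq})$ with $\sigma$ belonging to the factor of the register.
\item Every other cell without a zero line is \emph{closed}.
\end{itemize}
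The only cell made of registers and hubs is the product cell. Hence every closed cell contains an address line, and we choose one as its \emph{carrier}. Let $U$ be the group of bit vectors $(u_p)$ indexed by the closed cells $p$. These bits will cancel the closed cells.

\subsection{The Algorithm}\label{sec:alg}
\paragraph{Blocks and nodes.}
Put $n=qn_0^k$ and divide each factor into $q\times q$ blocks of side $n_0^k$. Give the address lines of each factor distinct \emph{home blocks} $(i,j)$ with $i\le q/2<j$. The home block of a hub or a register is $(1,1)$. Two blocks match if they contain matching basis matrices. Each block matches $q$ blocks of each other factor, and home blocks of address lines never match one another.

We use a set $\mathcal N$ of \emph{nodes}, each of which has one block in each factor. There is a \emph{main node} $(i,j,l)\in[q]^3$ with blocks $(i,j),(j,l),(l,i)$. Every wire and every junction has its own \emph{link node}, whose blocks are the home blocks of its three lines.

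Let $m$ be the least even integer with $m^6\ge c_1r_0^k$, for a constant $c_1$ chosen below. The gadgets are indexed by
\[
J=(u,\nu,t)\in\Omega=U\times\mathcal N\times Q,\qquad w(J)=w(t).
\]
We call $(\nu,t)$ a \emph{slot}. Four slots that differ only in $t_0$ form an \emph{item}. Fix one \emph{special item} in the main node $(1,1,1)$.

\paragraph{Addresses.}
Zero lines hold $0$ and hubs hold $e$ in every gadget. Let $\ell$ be an address line with role $(\sigma,S,\pi)$. Divide $\Omega$ into classes by allowing three kinds of moves: flipping a bit $u_p$ with $\ell\in p$, changing a coordinate in $S$, and moving within a part of $\pi$. There are $O(m^4)=O(r_0^{2k/3})=o(n_0^{2k})$ classes. We can therefore give each class its own basis matrix in the home block of $\ell$. Let $v_\ell(J)$ be the basis matrix of the class of $J$, multiplied by $(-1)^{u_p}$ for every closed cell $p$ whose carrier is $\ell$.

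A \emph{chart} is a bijection $\theta_\sigma:\Omega\to\Omega$ that preserves weights and commutes with translation by $U$. We take $\theta_0$ to be the identity and choose the others below. In gadget $J$, the line $\ell$ holds $v_\ell(\theta_\sigma J)$.

A \emph{$(\sigma,\pi)$-cluster} is the preimage under $\theta_\sigma$ of a set $\{u\}\times\{\nu\}\times P$, where $P\subset Q$ is a part of $\pi$. A compatible line is constant on each such cluster.

\paragraph{Lists.}
By adding variables, present $R$ as $\Lambda[\xi_1,\dots,\xi_\kappa]/(f_1,\dots,f_\rho)$, where $f_s=\sum_{i,j=0}^\kappa c_{sij}\xi_i\xi_j$ and $\xi_0=1$. Adjoin formal basis vectors $\hat a_1,\dots,\hat a_\kappa$ to block $(1,1)$ of $A$, and $\hat b_1,\dots,\hat b_\kappa$ to block $(1,1)$ of $B$. With $\hat a_0=\hat b_0=e$ and $e_i=E_{i+1,i+1}$, put
\begin{equation}\label{eq:theta}
\Theta=\sum_{i=1}^\kappa\big(\hat a_i\otimes e\otimes e_i-e\otimes\hat b_i\otimes e_i\big)+\sum_{s,i,j}\hat a_i\otimes\hat b_j\otimes c_{sij}e_{\kappa+s}.
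\end{equation}
Let $\tau$ be a permutation of $[n]$ that preserves the blocks and has no fixed point, and put $N_i=E_{i,\tau(i)}$.

Each node receives a \emph{list} of rank-one terms lying in its blocks. Signs are absorbed into the third matrix of a term.
\begin{itemize}
\item A main node lists the $r_0^k$ terms of the recursive algorithm for its block product. We add each $-N_i\otimes N_i\otimes N_i$ to the main node containing it, and the terms of $\Theta$ to the node $(1,1,1)$.
\item The link node of a wire with lines $\ell,\ell',\ell''$ and type $(\sigma,\pi)$ lists
\[
-w(J)\,v_\ell(J)\otimes v_{\ell'}(J)\otimes v_{\ell''}(J)
\]
for all $J=(u,\nu,t)$ such that $\{t\}$ is a part of $\pi$. For a hub we read $v_\ell=e$. This list has $O(m^5)$ terms, and is empty if $\pi$ is on axis $0$.
\item The link node of a junction of type $(0,\pi_{\rm pin})$ lists the same expression, with $e$ for the register, for the gadgets $J$ of the special item with $t_0\in\{2,3\}$. Other junctions have empty lists.
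\end{itemize}
The lists do not depend on the charts.

\begin{lemma}\label{lem:rel}
For each block there are a set $V$ of $O(r_0^k)$ vectors in it and a list of $O(r_0^k)$ relations $v+v'=v''$ among them, with the following properties.
\begin{enumerate}
\item $V$ contains $0$, the basis vectors of the block (formal ones included), their negatives, all matrices of the main lists that lie in the block, and all of these divided by $|U|$.
\item The relation $v+0=v$ is listed for every $v\in V$.
\item Every map from $V$ to a $\Lambda$-module that respects the relations extends to a linear map on the block.
\end{enumerate}
\end{lemma}
\begin{proof}
Start from the basis and from $0+0=0$, and add vectors one at a time so that property 3 persists. A sum or difference of earlier vectors needs one relation. For $v/\Delta$, add the partial sums and relations that express $v$ as a sum of $\Delta$ copies of it. Thus a linear combination with fixed coefficients in $\Lambda$ costs $O(1)$. The recursive algorithm forms its matrices by $\sum_{j\le k}r_0^jn_0^{2(k-j)}=O(r_0^k)$ such combinations, since $r_0>n_0^2$. The cost of $\Theta$ does not depend on $k$.
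\end{proof}

\paragraph{Registers.}
The registers of a gadget depend only on its slot. We fill the items of each node as follows, writing the values at $t_0=0,1,2,3$ in order.
\begin{itemize}
\item For every listed term $a\otimes b\otimes c$, one \emph{product item} has registers
\[
(a,a,0,0),\qquad(0,b,b,0),\qquad(0,c/|U|,c/|U|,0).
\]
It is placed so that the slot $t_0=1$ has weight $+1$.
\item For every relation $v+v'=v''$ of each block of the node, $2|U|$ \emph{relation items} hold $(v,v'',v',0)$ in the register of that factor and zero in the other two. Half of them have weight $+1$ at $t_0=0$.
\item The special item holds $(0,0,e,e)$ in all three registers. All remaining items are zero.
\end{itemize}
This uses $O(r_0^k+m^5)$ items of each parity, so it fits when $c_1$ and $k$ are large. In each register of a node, all values lie in the set $V$ of the block. Every $v\in V$ occurs equally often with the two weights, and at least $|U|$ times with each.

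\paragraph{Charts.}
We describe the five charts of $A$. Those of $B$ and $C$ are built in the same way. For a node and a value $v$, let $s_1^\pm,\dots,s_L^\pm$ be its slots of weight $\pm1$ whose $A$-register holds $v$. Choose $u^1,\dots,u^L$ exhausting $U$. Three pairings of $\Omega$ join $(u,s_i^+)$ to, respectively,
\[
(u,s_i^-),\qquad(u,s_{i+1}^-),\qquad(u+u^i,s_i^-),
\]
with indices modulo $L$. For the fourth, order the nodes having a given $A$-block, and couple the first with the second, the third with the fourth, and so on. Use the first pairing, except that for each $v$ the slots $s_1^+$ of coupled nodes exchange partners. For the fifth, do the same, coupling the second node with the third, and so on.

Each pairing is $U$-invariant and joins gadgets with opposite weights and equal $A$-registers. Together, the five pairings connect all gadgets with the same $A$-block and the same value in $A_0$.

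For each pairing, choose $\theta_\sigma$ so that its pairs are exactly the $(\sigma,\pi_{\rm eq})$-clusters. To do so, map the $U$-orbits of pairs bijectively to the $U$-orbits of $(0,\pi_{\rm eq})$-clusters, respecting weights and staying within each node or couple of nodes.

Call two nodes \emph{adjacent} if they are coupled in some chart. A node has at most six neighbours. The gadgets in which an address line holds a given basis matrix, up to sign, lie in one node or in two adjacent nodes.

\medskip
The terms of $D$ are those of all gadgets, together with the $n$ \emph{extra terms} $N_i\otimes N_i\otimes N_i$. Their number is $r=d|\Omega|+n=O(r_0^k)$. We write $a_{J,\alpha},b_{J,\beta},c_{J,\gamma}$ for the matrices held in gadget $J$. For a cell $p=(\alpha,\beta,\gamma)$ put
\[
T_p=\sum_{J\in\Omega}w(J)\,a_{J,\alpha}\otimes b_{J,\beta}\otimes c_{J,\gamma}.
\]

\begin{lemma}\label{lem:sum}
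The terms of $D$ add up to $\M+\Theta$.
\end{lemma}
\begin{proof}
By \eqref{eq:gadget}, the gadgets add up to $\sum_pT_p$. Cells with a zero line contribute nothing. If $p$ is closed, flipping $u_p$ negates its carrier and fixes its other two lines, so $T_p=0$.

In a wire, clusters of size two cancel and the singletons remain. In a junction, the addresses are constant on each cluster and the weighted sum of the register over the cluster is zero. The only exceptions are the $\pi_{\rm pin}$-clusters of the special item. Thus for a wire or junction, $T_p$ is minus the sum of its list.

Finally, the product cell gives the sum of all lists. What remains is the sum of the main lists and the extra terms.
\end{proof}

Let $D(\xi)$ be the result of substituting $\xi_ie$ for $\hat a_i$ and for $\hat b_i$. Its sum is
\begin{equation}\label{eq:sum}
\M+\sum_sf_s(\xi)\,e\otimes e\otimes e_{\kappa+s},
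\end{equation}
so it is an algorithm exactly when $\xi$ is a point of $\X$. Let $W$ be the span of the tensors $e\otimes e\otimes e_{\kappa+s}$.

\subsection{First-Order Deformations}\label{sec:first}
\begin{proposition}\label{prop:first}
Let $F$ be a field that is a $\Lambda$-algebra, and let $\xi\in\X(F)$. Consider a first-order deformation of the matrices of $D(\xi)$ for which the derivative $\dot T$ of the sum lies in $W$. Then it is the sum of an infinitesimal action of $G$ and the derivative of $D(\xi)$ in some direction $\dot\xi\in F^\kappa$.
\end{proposition}

By Fourier inversion, a first-order deformation of a gadget amounts to arbitrary \emph{velocities} $\dot a_{J,\alpha},\dot b_{J,\beta},\dot c_{J,\gamma}$ of its lines, zero lines included. The infinitesimal rescalings of its terms are spanned by
\begin{equation}\label{eq:rescale}
\dot a_{J,\alpha}=\mu_A\,a_{J,\alpha+s},\qquad\dot b_{J,\beta}=\mu_B\,b_{J,\beta+s},\qquad\dot c_{J,\gamma}=\mu_C\,c_{J,\gamma+s},
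\end{equation}
where $s\in H$ and $\mu_A+\mu_B+\mu_C=0$.

We use three lemmas to prove the proposition. We state everything for the factor $A$, and use the cyclic versions as well.

Let $x$ be a basis matrix of $A$, up to sign. Let $I(x)$ consist of $0$ and the indices $i$ for which $x$ lies in the home block of $A_i$. Then $|I(x)|\le2$, and $a_{J,i}(x)=0$ for $i\notin I(x)$. A cell $(\alpha,\beta,\gamma)$ in which $B_\beta$ and $C_\gamma$ are address lines is \emph{safe for $(J,x)$} if the following hold.
\begin{enumerate}
\item[(S1)] $C_{i+\beta}$ and $B_{i+\gamma}$ are zero lines for every $i\in I(x)\setminus\{\alpha\}$.
\item[(S2)] The home blocks of $B_\beta$ and $C_\gamma$ are not blocks of any node within distance $2$ of the node of $J$, or of any node in which an address line holds $\pm x$.
\item[(S3)] These two home blocks do not match the block of $x$.
\end{enumerate}
Given such a cell, we always write $y=b_{J,\beta}$ and $z=c_{J,\gamma}$. Elements of $W$ and tensors $\phi\M$ vanish at $(x,y,z)$. We call the equation $\dot T(x,y,z)=0$ a \emph{test}.

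\begin{lemma}\label{lem:test}
If $p=(\alpha,\beta,\gamma)$ is safe for $(J,x)$, then $\dot T(x,y,z)$ is the sum of the following parts.
\begin{enumerate}
\item[(i)] The derivative $\dot T_p(x,y,z)$.
\item[(ii)] If $p$ is a wire or junction, the contribution of the product cell in the link node of $p$.
\item[(iii)] For $J'\in\Omega$ and $i\in I(x)\setminus\{\alpha\}$, the terms
\[
w(J')\,a_{J',i}(x)\big[b_{J',\beta}(y)\,\dot c_{J',i+\beta}(z)+\dot b_{J',i+\gamma}(y)\,c_{J',\gamma}(z)\big].
\]
\item[(iv)] If $x=\pm e$, multiples of the numbers $\dot b_{J',\eta_A}(y)$ and $\dot c_{J',\eta_A}(z)$.
\end{enumerate}
Parts (iii) and (iv) involve only velocities of zero lines. Part (ii) vanishes if neither $y$ nor $z$ occurs in the list of $p$.
\end{lemma}
\begin{proof}
A contribution requires two of $x,y,z$ to occur, with nonzero coordinate, in one extra term or in lines of one gadget. The extra terms contain neither $y$ nor $z$. In a gadget, $y$ can occur only in $B_\beta$ or $B_0$, and $z$ only in $C_\gamma$ or $C_0$.

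Suppose both occurrences are in registers. No two of the blocks of $x,y,z$ match, so the gadget lies in a link node. Its cell contains both $B_\beta$ and $C_\gamma$, or one of them and a line $A_i$ with $i\in I(x)$. By (S1) this cell is $p$, which gives (ii). Only product items contribute here, because the other items of a link node have at most one nonzero register.

Suppose next that $y$ or $z$ occurs in a register and the other occurrence does not. By (S2) the other occurrence is not in an address line. So it is $x$ in the hub, which gives (iv). All remaining contributions are in (i) and (iii).
\end{proof}

\begin{lemma}\label{lem:sep}
Fix $J,x,\alpha$ and $(\sigma,\pi)$, and let $\Gamma$ be the $(\sigma,\pi)$-cluster of $J$.
\begin{enumerate}
\item There is a safe cell $(\alpha,\beta,\gamma)$ in which $B_\beta,C_\gamma$ form a $(\sigma,\pi)$-pair.
\item If such a cell is not closed, then the gadgets with $\pm y$ in $B_\beta$ and $\pm z$ in $C_\gamma$ are exactly those of $\Gamma$.
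\item Let $A_i$ be an address line with chart $\sigma$ that does not hold $\pm x$ anywhere on $\Gamma$. Then the cell in part 1 can be chosen \emph{separated} from $x$: no gadget with $\pm x$ in $A_i$ has $\pm y$ in $B_\beta$ or $\pm z$ in $C_\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition (S2) concerns at most $45$ nodes, so (S2) and (S3) exclude at most $2q+90$ values of $\beta$. The two roles and (S1) are requirements on distinct lines. Lemma~\ref{lem:label} gives part 1.

For the other parts, work in the chart $\theta_\sigma$, with coordinates $(u_p),\nu,t_0,\dots,t_6$. The cluster $\Gamma$ is a product set. The class of $y$ is obtained from it by freeing the axes in the set $S$ of $B_\beta$ and the bits of the closed cells through $B_\beta$. The same holds for $z$. If the cell is not closed, the two sets of freed coordinates are disjoint, which proves part 2.

In part 3, the set where $A_i$ holds $\pm x$ is empty or is a product set disjoint from $\Gamma$. In the second case, the two sets have disjoint projections to some coordinate. It suffices that neither line frees this coordinate. If it is a bit, this excludes two more values of $\beta$. If it is an axis, choose $S$ and $S'$ to avoid both it and the axis of $\pi$, which six axes allow.
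\end{proof}

For $\alpha\ne\alpha'$, a \emph{square} consists of four cells
\[
(\alpha,\beta,\gamma),\quad(\alpha,\beta',\gamma'),\quad(\alpha',\beta,\gamma'),\quad(\alpha',\beta',\gamma),
\]
where $\beta'=\beta+\alpha+\alpha'$. Suppose that an equation $f_A+f_B+f_C=0$, with one number for each line, holds on all four cells. Subtracting the last two equations from the first two gives $f_A(\alpha)=f_A(\alpha')$, because $2$ is invertible.

\begin{lemma}\label{lem:square}
Suppose $\alpha\neq\alpha'$, $\alpha'\notin I(x)$ and $\alpha\notin I(x')$. For any $J$ and $(\sigma,\pi)$, there is a square whose first two cells are safe for $(J,x)$, whose last two are safe for $(J,x')$, and in each of whose cells the $B$- and $C$-lines form a $(\sigma,\pi)$-pair.
\end{lemma}
\begin{proof}
Require one role for $B_\beta,B_{\beta'}$ and a suitable second role for $C_\gamma,C_{\gamma'}$. Condition (S1) for an index $i$ asks one of these four lines to be zero only if $i\in\{\alpha,\alpha'\}$, which the hypothesis excludes. There are at most $20$ requirements, and at most $4(2q+90)$ excluded values of $\beta$. Apply Lemma~\ref{lem:label}.
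\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
\textbf{Step 1: zero lines.} We show that, after subtracting rescalings, all zero lines have velocity zero. Let $A_\alpha$ be a zero line, and use tests with the trivial pattern. By Lemma~\ref{lem:sep}, part (i) is $w(J)\dot a_{J,\alpha}(x)$. There is no part (ii).

Call $(J,x)$ \emph{clean} if $x$ lies in the home block of an address line $A_i$, and this is not a block of any node within distance $1$ of the node of $J$. By (S2), every velocity that enters (iii) with a nonzero coefficient is taken at a clean pair $(J',y)$ or $(J',z)$. If $(J,x)$ is itself clean, the terms of (iii) with index $0$ vanish, and (iv) is absent.

Suppose first that $(J,x)$ is clean and $x\ne\pm a_{J,i}$. A separated cell, in the chart of $A_i$, makes all of (iii) vanish. Hence
\begin{equation}\label{eq:clean}
\dot a_{J,\alpha}(x)=0 .
\end{equation}

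For the other clean pairs, fix $J$ and $s\in H\setminus\{0\}$. Let $H_A$ be the set of $i$ such that $A_i$ is an address line, $(J,a_{J,i})$ is clean, and $A_{i+s}$ is a zero line. For $i\in H_A$ put $f_A(i)=\dot a_{J,i+s}(a_{J,i})$. Define $H_B,f_B,H_C,f_C$ likewise.

Test $x=a_{J,i}$ on a safe cell $(i+s,\beta,\gamma)$. If $J'\ne J$ has $\pm y$ in $B_\beta$, it does not have $\pm z$ in $C_\gamma$, and vice versa. So the terms of (iii) with $J'\ne J$ vanish by \eqref{eq:clean}. Since $i+\gamma=\beta+s$ and $i+\beta=\gamma+s$, we have $\beta\in H_B$ and $\gamma\in H_C$, and the test reads
\[
f_A(i)+f_B(\beta)+f_C(\gamma)=0.
\]
Lemma~\ref{lem:square}, applied to two zero lines $A_{i+s}$ and $A_{i'+s}$, shows that $f_A$ is constant. So are $f_B$ and $f_C$. Either all three sets are empty, or all are nonempty and the constants add up to zero. Subtract the corresponding rescaling \eqref{eq:rescale}, for every $J$ and $s$. Now \eqref{eq:clean} holds for all clean pairs.

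Part (iii) now vanishes in every test. This gives \eqref{eq:clean} for all $x\ne\pm e$. Then part (iv) vanishes too, which gives it for $x=\pm e$. From now on, every test consists of (i) and (ii) only.

\medskip
\textbf{Step 2: addresses along axis $0$.} The \emph{scale} $\lambda_\ell(J)$ of a hub or address line is the coordinate of its velocity at the matrix that it holds. Subtract rescalings with $s=0$ so that the hubs of $B$ and $C$ have scale $0$ in every gadget.

Let $\pi$ be a matching on axis $0$, and let $A_\alpha$ be an address line compatible with $(\sigma,\pi)$. We claim that $\dot a_{J,\alpha}(x)$ is constant on each $(\sigma,\pi)$-cluster $\{J,J'\}$, for every $x$ in the home block of $A_\alpha$. We test on wires of type $(\sigma,\pi)$. Their lists are empty, so (ii) vanishes. For $x\ne\pm a_{J,\alpha}$, a separated wire gives $\dot a_{J,\alpha}(x)=\dot a_{J',\alpha}(x)$ at once.

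Now let $x=a_{J,\alpha}$, and allow $A_\alpha$ to be the hub as well. Split the sum (i) into clusters. On a cluster other than $\{J,J'\}$ where $B_\beta$ holds $\pm y$, the line $C_\gamma$ does not hold $\pm z$. There $\dot c_\gamma(z)$ is constant by the previous case, so the two terms cancel. The same is true with $B$ and $C$ exchanged. Writing $\partial\lambda=\lambda(J)-\lambda(J')$, we are left with
\[
\partial\lambda_{A_\alpha}+\partial\lambda_{B_\beta}+\partial\lambda_{C_\gamma}=0.
\]
Lemma~\ref{lem:square}, applied to an address line and the hub, shows that every compatible address line has the same $\partial\lambda$ as the hub of its factor. This number is $0$ in $B$ and $C$, and hence in $A$. The claim follows.

\medskip
\textbf{Step 3: registers.} Test an arbitrary $x$ on a junction through $A_0$ with pattern $\pi_{\rm eq}$ or $\pi_{\rm add}$. Its list is empty. On every cluster, $b_\beta$, $c_\gamma$, $\dot b_\beta(y)$ and $\dot c_\gamma(z)$ are constant by Step 2, while $\sum w\,a_0=0$. So the terms of (i) that contain $\dot b$ or $\dot c$ cancel. We obtain, for every cluster $\Gamma$ of that type,
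\begin{equation}\label{eq:junction}
\sum_{J\in\Gamma}w(J)\,\dot a_{J,0}=0.
\end{equation}
For the five charts of $A$, this says that $\dot a_{J,0}$ depends only on the $A$-block of $J$ and on the value $v\in V$ that was placed in the register. For a fixed block, call it $\psi(v)$.

Choose a main node with this block, other than $(1,1,1)$, and a gadget $J$ in it with $t_0=3$. Test on a junction of type $(0,\pi_{\rm pin})$. The lines $B_\beta$ and $C_\gamma$ hold $\pm y$ or $\pm z$ only in slots of this node with $t_0=3$, where the registers are zero. In particular, $y$ and $z$ do not occur in the list of the junction. The test therefore gives $\psi(0)=0$.

Now \eqref{eq:junction} on the relation items says that $\psi$ respects all relations. By Lemma~\ref{lem:rel} it is linear on each block. Restricting to the ordinary matrices, we obtain a linear map $\phi_A:A\to A$, and likewise $\phi_B$ and $\phi_C$.

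Subtract the deformation that applies $\phi$ to every matrix of $D(\xi)$. This changes $\dot T$ by $-\phi\M$, so all tests remain valid. Zero lines still have velocity zero, and so does every register whose value involves no formal vector. In particular, (ii) now vanishes in every test. The scales of the hubs of $B$ and $C$ have become constants $\lambda_B$ and $\lambda_C$.

\medskip
\textbf{Step 4: addresses and hubs.} Let $A_\alpha$ be an address line or the hub. Choose a chart $\sigma$ and an axis $\ge1$ such that $A_\alpha$ is compatible with both matchings on that axis. For an address line, take its own chart and an axis in its set $S$. The clusters of the two matchings divide $\Omega$ into paths, along which $A_\alpha$ is constant. Each path ends in a singleton cluster. Hence a function $f$ on a path vanishes if $\sum_\Gamma wf=0$ for all its clusters $\Gamma$.

For $x\ne\pm a_{J,\alpha}$, test on wires of these two types, choosing them separated if $A_\alpha$ is an address line. The tests read $\sum_\Gamma w\,\dot a_\alpha(x)=0$, so $\dot a_{J,\alpha}(x)=0$. Thus each hub and address line moves only by its scale.

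The tests for $x=a_{J,\alpha}$ now read
\[
\sum_{J'\in\Gamma}w(J')\big(\lambda_{A_\alpha}(J')+\lambda_{B_\beta}(J')+\lambda_{C_\gamma}(J')\big)=0.
\]
By Lemma~\ref{lem:square} and the path argument, every address line has the same scale as the hub of its factor, in every gadget. A second use of the path argument shows that the scale in $A$ is the constant $\lambda_A=-\lambda_B-\lambda_C$.

Finally, test $x=e$ at the slot $t_0=3$ of the special item, on a junction of type $(0,\pi_{\rm pin})$ through $A_0$. There the register holds $e$ and has velocity zero, so $\lambda_B+\lambda_C=0$. Thus $\lambda_A=0$, and cyclically $\lambda_B=\lambda_C=0$.

\medskip
\textbf{Step 5: the remaining terms.} The only velocities left are those of the extra terms and those induced by moving the matrices substituted for $\hat a_i$ and $\hat b_i$. Let $\dot T_i$ be the derivative of the $i$-th extra term. By Lemma~\ref{lem:sum},
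\[
\phi\M+\dot\Theta+\sum_i\dot T_i\in W.
\]
Mark the pairs $(N_i,N_i)$, and the pairs $(e,e_j)$ with $e$ in $A$ or $B$, $e_j$ in $C$ and $1\le j\le\kappa+\rho$. None of them match. The tensors $\dot\Theta$, $\dot T_i$ and those in $W$ are supported on triples containing a marked pair. For large $k$, Lemma~\ref{lem:marked} shows that $\phi\M=0$ and that $\phi$ is an infinitesimal De Groote action.

The support of $\dot T_i$ is disjoint from those of the other summands and from that of $W$. So $\dot T_i=0$, and the $i$-th extra term is only rescaled. Hence $\dot\Theta\in W$. Let $a_i',b_i'$ be the velocities of $\hat a_i,\hat b_i$. By \eqref{eq:theta} we have $a_i'\otimes e=e\otimes b_i'$, so $a_i'=b_i'=\dot\xi_ie$ for some scalar $\dot\xi_i$.
\end{proof}

\subsection{From First Order to Connected Components}\label{sec:global}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi:G\times\X\to\Br_{n,r}$ be the map in the theorem. We show that it is smooth, a monomorphism, and proper. A smooth monomorphism is an open immersion \cite[17.9.1]{EGA}, and a proper map has closed image.

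We use two properties of $D(\xi)$. First, each of its $3r$ matrices has a coordinate that is a unit of $\Lambda$, because a register occupies only one block. Second, every basis matrix and every $\xi_ie$ is the $A$-register of a gadget whose other two registers are zero. Call such a gadget \emph{simple}. The $B$- and $C$-matrices of its terms have coordinate $\pm1$ at $e$.

\medskip
\textbf{Smoothness.} It suffices to lift points along $L\to L/I$, where $L$ is a local Artin $\Lambda$-algebra and $I$ is killed by its maximal ideal \cite[17.14.2]{EGA}. Let $D'$ be an algorithm over $L$ that equals $g\cdot D(\xi)$ modulo $I$. Since $G$ is smooth, we may lift $g$ and assume $g=1$. Lift $\xi$ arbitrarily to $L^\kappa$.

The difference $D'-D(\xi)$ has entries in $I$. By \eqref{eq:sum}, it changes the sum by an element of $I\otimes W$. Apply Proposition~\ref{prop:first} to its components in a basis of $I$ over the residue field. This gives $D'=g'\cdot D(\xi')$, with $g'\equiv1$ and $\xi'\equiv\xi$ modulo $I$. Then $D(\xi')$ is an algorithm, so $\xi'\in\X(L)$.

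\medskip
\textbf{Monomorphism.} Suppose $g\cdot D(\xi)=D(\xi')$ over a local ring, and represent $g$ by $X,Y,Z$ and rescalings. The extra terms show that $XN_i$ is a multiple of $N_iY$ for every $i$. So $X$ is diagonal, and likewise $Y$ and $Z$. Normalize their $(1,1)$ entries to $1$.

In a simple gadget, the coordinates at $e$ show that the $B$- and $C$-matrices are rescaled by $1$. The same then holds for the $A$-matrices. By Fourier inversion, the register satisfies $Xa_0(\xi)Y^{-1}=a_0(\xi')$. Basis matrices give $X=Y=I$, and the registers $\xi_ie$ give $\xi=\xi'$. Cyclically $Z=I$. By the first property all rescalings are trivial, so $g=1$.

\medskip
\textbf{Properness.} We use the valuative criterion. Let $\mathcal O$ be a discrete valuation ring over $\Lambda$. Suppose $(g,\xi)$ is defined over its fraction field and $g\cdot D(\xi)$ has entries in $\mathcal O$. Write $|\cdot|$ for the largest absolute value of an entry. Every term of $D(\xi)$ satisfies
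\begin{equation}\label{eq:norm}
|XaY^{-1}|\,|YbZ^{-1}|\,|ZcX^{-1}|\le1 .
\end{equation}
Let $\delta_i(X)$ be the product of the norms of column $i$ of $X$ and row $i$ of $X^{-1}$. Then $\delta_i(X)\ge1$. Multiplying \eqref{eq:norm} over the extra terms gives $\prod_i\delta_i(X)\delta_i(Y)\delta_i(Z)\le1$, so all these numbers equal $1$. Thus scaling the columns of $X$ to norm $1$ gives a matrix in $GL_n(\mathcal O)$, and the same holds for $Y$ and $Z$. After multiplying $g$ by an element of $G(\mathcal O)$, we may assume that $X,Y,Z$ are diagonal with $(1,1)$ entries $1$.

In a simple gadget, the last two norms in \eqref{eq:norm} are at least $1$, so the first is at most $1$. Since $d$ is a unit, Fourier inversion gives $|Xa_0Y^{-1}|\le1$ for the register. The registers $\xi_ie$ show that $\xi\in\X(\mathcal O)$. The registers $E_{i1}$ and $E_{1i}$ give $|X_{ii}|\le1\le|Y_{ii}|$. Together with the cyclic versions, this shows that all diagonal entries are units. By the first property the rescalings lie in $\mathcal O$, and they are units because each triple has product $1$. Hence $g\in G(\mathcal O)$.
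\end{proof}

\section{Applications}
We apply Theorem~\ref{thm:main} to several rings $R$. We repeatedly use one observation. Let $L$ be a $\Lambda$-algebra that is a domain or a local ring. If an algorithm over $L$ lies in $G\times\X$ at one point of $\Spec L$, then it lies there entirely, since $\Spec L$ is connected. It then determines a homomorphism $R\to L$.

\begin{corollary}\label{cor:field}
Let $K\subset\C$ be a number field and let $\varepsilon>0$. For infinitely many $n$ there is a rigid $\langle n,n,n,r\rangle$-algorithm over $K$ with $r\le n^{\omega+\varepsilon}$. It can be deformed to an algorithm over a subfield $L\subset\C$ if and only if $K\subset L$.
\end{corollary}
\begin{proof}
Start from a rational algorithm with $\log_{n_0}r_0<\min(3,\omega+\varepsilon)$, and let $\Delta$ be an even common denominator. Take $R=\Lambda[\zeta]$, where $\zeta$ is an algebraic integer generating $K$. Over $\C$, the scheme $\X$ consists of reduced points, one for each embedding of $K$. Let $\xi$ be the given embedding. By Theorem~\ref{thm:main}, the connected component of $D(\xi)$ is $G\times\{\xi\}$ as a scheme, so $D(\xi)$ is rigid. An algorithm over $L$ in this component gives a homomorphism $R\to L$ equal to $\xi$, so $\zeta\in L$. The converse is clear.
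\end{proof}

For $K=\Q(i)$ this is a fast algorithm that no deformation makes real. For the next two corollaries we start from Strassen's algorithm, with $\Lambda=\Z[1/2]$. The first concerns denominators, and the Hensel lifting used to pass from finite fields to characteristic zero~\cite{KM}.

\begin{corollary}\label{cor:prime}
Let $p$ be an odd prime and let $j\ge1$. For infinitely many $n$ the following algorithms exist, with $O(n^{\log_27})$ multiplications.
\begin{enumerate}
\item A rigid algorithm over $\Z[1/(2p)]$ such that, after any deformation, its coefficients together with $1/2$ generate a ring containing $1/p$.
\item An algorithm over $\F_p$ that lifts to $\Z/p^j$ but not to $\Z/p^{j+1}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $R=\Z[1/(2p)]$ and $R=\Z/p^j$, and use the observation above. There is no homomorphism $\Z/p^j\to\Z/p^{j+1}$.
\end{proof}

The test of~\cite{MSY} searches one orbit for better coefficients. Searching the whole component is impossible in general.

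\begin{corollary}
It is undecidable whether a given $\langle n,n,n,r\rangle$-algorithm with algebraic coefficients and $r<n^3$ can be deformed to an algorithm over $\Z[1/2]$.
\end{corollary}
\begin{proof}
Solvability of polynomial equations over $\Z[1/2]$ is undecidable. This follows from the negative solution of Hilbert's tenth problem and work of J.~Robinson; see the introduction of~\cite{Poo}.

Given a system with solution scheme $\X$, compute finitely many algebraic points that meet every connected component of $\X(\C)$~\cite{BPR}. For each such point $\xi$, compute $D(\xi)$, with $k$ large enough that $r<n^3$. All steps of the construction are effective. The component of $D(\xi)$ is the product of $G(\C)$ with the component of $\xi$. It contains an algorithm over $\Z[1/2]$ exactly when the component of $\xi$ contains a point over $\Z[1/2]$. A decision procedure for algorithms would therefore decide the system.
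\end{proof}

The following table collects some examples.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Coefficients & Multiplications & Impossible\\ \hline
$\Q(i)$ & $n^{\omega+\varepsilon}$ & deforming to $\mathbb R$\\ \hline
$\Q(\sqrt{161})$ & $n^{\omega+\varepsilon}$ & deforming to $\Q$\\ \hline
$\Q(\sqrt[3]{2})$ & $n^{\omega+\varepsilon}$ & deforming to any tower of quadratic fields\\ \hline
$\Z[1/(2p)]$, $p$ an odd prime & $O(n^{\log_27})$ & deforming to $\Z[1/2]$\\ \hline
$\Z/p^j$, $p$ an odd prime & $O(n^{\log_27})$ & lifting to $\Z/p^{j+1}$\\ \hline
\end{tabular}
\end{center}

\section{Open Problems}
\begin{enumerate}
\item Our gadgets and our squares both divide by $2$. Does Theorem~\ref{thm:main} hold over $\Z$? This would extend Corollary~\ref{cor:prime} to the prime most used in computer searches.
\item Our algorithms are far too large to write down. What is the smallest format with a rigid fast algorithm that is not equivalent to a rational one? We do not decide whether the algorithms of Smirnov and Kaporin can be deformed to rational ones.
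\item We control the exponent but not the exact number of multiplications. Which number fields occur for rigid algorithms of minimal length?
\end{enumerate}

\end{document}
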